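\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\co}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fcal}{\mathcal{F}}
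\newcommand{\NN}{\mathcal{NN}}
\newcommand{\ind}[1]{\mathds{1}_{#1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large Quantized Trading Algorithms and Stochastic Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider shallow neural networks that read the increments of a real-valued L\'evy process and whose input weights are taken, up to one scale factor per neuron, from a prescribed set $S$ with at least two elements.
Let $J$ be the number of possible jump sizes, and let $D=J+1$ if the process has a Brownian component and $D=J$ otherwise.
For finite $S$, the networks are dense in probability if and only if $|S|>J$, and dense in $L^p$, $1\le p<\infty$, if and only if $|S|>D$.
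In Orlicz hearts, an integral test on the Young function is needed in addition when there is a Brownian component and $S$ does not contain both signs.
Infinite sets always give density in probability, while density in $L^p$ can depend on the tails of the jumps.
For finite $S$, we determine exactly when the resulting strategies with deterministic trading times approximate every stochastic integral, preserve all minimal mean-variance hedging errors, and characterize the existence of equivalent martingale measures.
For Brownian motion, the weights $\pm1$ achieve all three.
The weights $0$ and $1$ approximate every stochastic integral, yet can overlook a riskless arbitrage.
\end{abstract}

\medskip\noindent\textbf{Keywords.} Quantized neural networks; universal approximation; L\'evy processes; multiplicity of a filtration; Orlicz spaces; mean-variance hedging; equivalent martingale measures

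\smallskip\noindent\textbf{MSC 2020.} Primary 60H05, 60G51; Secondary 41A65, 46E30, 68T07, 91G20

\section{Introduction}\label{sec:introduction}
Neural networks are often run with weights of very low precision.
Binary networks use the weights $\pm1$, possibly with a real scale factor for each neuron \citep{courbariaux15,rastegari16}, and compressed networks draw their weights from a small codebook \citep{han16}.
This saves memory and time, but it limits what a network can express.
On a cube of fixed dimension at least two, finitely many weights give finitely many ridge directions, so networks with one hidden layer are no longer universal approximators \citep{lin93}.
Depth can compensate for the loss \citep{gunturk21}.
A trader in continuous time has a different resource, which is to observe the market more often.

\citet{arandjelovic26} extend the deep hedging framework of \citet{buehler19} to continuous time.
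Their algorithmic strategies are simple predictable processes whose positions are shallow networks of finitely many observations of a L\'evy process $Y$.
They prove that these networks are dense in Orlicz hearts, and deduce results on stochastic integration, mean-variance hedging and martingale measures.
A related architecture for Brownian filtrations, with unrestricted weights, is studied by \citet{kratsios26}.
The density theorem of \citet[Theorem~2.16]{arandjelovic26} asks only that the linear features form an additive group, so integer weights are enough.
This suggests the question that we answer here: \emph{how many different weights does an algorithmic strategy need?}

Let $Y$ be real-valued, with completed natural filtration $(\Fcal_t)_{t\ge0}$, and let $\psi$ be a bounded measurable sigmoidal function.
An \emph{alphabet} is a set $S\subseteq\re$ with at least two elements.
It is \emph{two-signed} if it contains a positive and a negative number.
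We write $\NN_T^S(\psi)$ for the real linear span of the neurons
\begin{equation}\label{eq:neuron}
\psi\Bigl(\lambda\sum_{k=1}^n s_k(Y_{t_k}-Y_{t_{k-1}})+\beta\Bigr),\qquad s_1,\ldots,s_n\in S,
\end{equation}
where $\lambda,\beta\in\re$ and the sampling times $0=t_0<\cdots<t_n\le T$ are arbitrary.
Thus only the weights on the increments are quantized.
Let $\sigma^2$ be the Gaussian variance and $\nu$ the L\'evy measure of $Y$, and put
\begin{equation*}
J\coloneqq\bigl|\operatorname{supp}\nu\setminus\{0\}\bigr|\in\{0,1,\ldots,\infty\},\qquad D\coloneqq J+\ind{\{\sigma>0\}}.
\end{equation*}
The number $D$ is the multiplicity of the filtration, that is, the number of orthogonal martingales needed for martingale representation \citep{davis74,nualart00}.
Our main result, proved in Section~\ref{sec:approximation}, gives three different answers for three modes of convergence.

\begin{theorem}\label{thm:main}
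Let $S$ be an alphabet and $T>0$.
In \textup{(b)} and \textup{(c)}, assume that $|S|$ and $J$ are not both infinite.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\NN_T^S(\psi)$ is dense in $L^0(\Fcal_T)$ for convergence in probability if and only if $S$ is infinite or $|S|>J$.
\item For $p\in[1,\infty)$, it is dense in $L^p(\Fcal_T)$ if and only if $|S|>D$.
\item For a real-valued Young function $\Phi$, it is dense in the Orlicz heart $M^\Phi(\Fcal_T)$ if and only if $|S|>D$ and at least one of the following holds: $\sigma=0$; $S$ is two-signed;
\begin{equation}\label{eq:test}
\int^\infty\frac{\dd u}{u\sqrt{\log\Phi(u)}}=\infty.
\end{equation}
\end{enumerate}
\end{theorem}

In (a) and (b), only the number of weights matters, and the scale factor $\lambda$ may be fixed at one (Remark~\ref{rem:no-scale}).
For nondeterministic $Y$, two weights suffice in $L^p$ exactly when $Y$ is a scaled Brownian motion or a scaled Poisson process with drift.
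These are the drivers of complete L\'evy markets.
The sum of a Brownian motion and a Poisson process needs three weights in $L^p$, but only two in probability.
For a variance gamma process no finite alphabet suffices in either sense, however often the process is sampled.
Condition~\eqref{eq:test} holds if $\Phi$ grows at most like $\exp(\log^2u)$, and fails if it grows like $\exp(\log^{2+\varepsilon}u)$.

The closest earlier results that we know come from quantum probability.
\citet{parthasarathy98} proved that the exponential vectors of indicator functions are total in the symmetric Fock space over $L^2([0,1])$.
This gives the case $p=2$, $S=\{0,1\}$ of Theorem~\ref{thm:main}(b) for Brownian motion and the Poisson process; see also \citet{renyi67} for the latter.
\citet{skeide00} extended it to step functions whose nonzero values lie in a total subset of a Hilbert space.
Combined with the interpolation in Lemma~\ref{lem:interpolation}, his theorem gives the sufficiency in (b) when $p=2$ and $0\in S$.
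We borrow from this literature the device of alternating between weights on fine partitions.
These Hilbert space results do not give necessity, because each neuron in~\eqref{eq:neuron} has its own scale factor and so every real number can occur as a weight in the network.
Nor do they distinguish the three regimes.
To our knowledge, the necessity in (b) and the criteria in (a) and (c) are new.

Our questions are also of Cram\'er--Wold type.
The role of quasi-analyticity in such problems is known in finite dimensions \citep{belisle97}, and we use classical theorems of Carleman, Ingham, Levinson and Beurling.
The proof of (a) uses the idea behind the Lusin theorem of \citet{alberti91}: outside a small set, the derivatives of a function can be prescribed freely.

The paper makes four contributions.
\begin{enumerate}[label=\Roman*.]
\item We give explicit obstructions for small alphabets. They persist if each neuron chooses its own alphabet and activation function (Propositions~\ref{prop:jump-obstruction} and~\ref{prop:brownian-obstruction}).
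\item We prove the matching density results and the sharpness of~\eqref{eq:test} (Propositions~\ref{prop:uniqueness}, \ref{prop:one-sign} and~\ref{prop:critical}).
\item For infinite alphabets, we prove density in $L^p$ under Carleman's condition on the jumps. For a class of heavy-tailed processes that includes the symmetric stable ones, we characterize the alphabets that give density (Theorem~\ref{thm:infinite}).
\item We characterize the alphabets for which all stochastic integrals can be approximated (Theorem~\ref{thm:integrals}). When $|S|$ or $J$ is finite, we do the same for mean-variance hedging and for the no-free-lunch criterion (Theorems~\ref{thm:hedging} and~\ref{thm:free-lunch}).
\end{enumerate}

Section~\ref{sec:networks} introduces the networks and the tools.
Section~\ref{sec:approximation} treats random variables, Section~\ref{sec:integration} treats trading strategies, and Section~\ref{sec:conclusion} lists what remains open.

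\section{Neural networks with weights in an alphabet}\label{sec:networks}
We work on a complete probability space $(\Omega,\Fcal,\PP)$ and fix $T>0$.

\begin{assumption}
The process $Y$ is a real-valued L\'evy process with completed natural filtration $\FF=(\Fcal_t)_{t\ge0}$.
The function $\psi\colon\re\to\re$ is bounded and Borel-measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
The set $S\subseteq\re$ has at least two elements.
\end{assumption}

Let $\sigma W$, with $\sigma\ge0$, be the Brownian component of $Y$, where $W=0$ if $\sigma=0$.
It is adapted and independent of $Y-\sigma W$.
If $J<\infty$, then
\begin{equation*}
Y_t=bt+\sigma W_t+\sum_{k=1}^Jx_kN^k_t
\end{equation*}
with distinct nonzero $x_1,\ldots,x_J$ and independent Poisson processes $N^1,\ldots,N^J$.
Time intervals are of the form $I=(u,v]$.
For a step function $h$ with bounded support we write $Y(h)=\int h\,\dd Y$ and $Y(I)=Y(\ind I)$, and likewise for other processes.
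The Fourier transform is $\widehat\mu(v)=\int\ee^{\ii v\cdot x}\mu(\dd x)$.

\begin{definition}
For $t\ge0$, let $\Gamma_t^S$ consist of the functions $\sum_{k=1}^ns_k\ind{(t_{k-1},t_k]}$ with $n\ge0$, $0=t_0<\cdots<t_n\le t$ and $s_k\in S$.
Let $\NN_t^S(\psi)$ be the real linear span of the variables $\psi(\lambda Y(h)+\beta)$ with $h\in\Gamma_t^S$ and $\lambda,\beta\in\re$.
An \emph{annihilator} is a real $g\in L^1(\Fcal_T)$ such that $\EE[g\varphi]=0$ for all $\varphi\in\NN_T^S(\psi)$.
\end{definition}

The spaces $\NN_t^S(\psi)$ contain the constants and increase with $t$.
A real-valued Young function is a convex even function $\Phi\colon\re\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(u)\to\infty$ as $u\to\infty$.
The Orlicz heart $M^\Phi(\Fcal_T)$ consists of the $\Fcal_T$-measurable $f$ with $\EE[\Phi(af)]<\infty$ for all $a>0$.
We use the Luxemburg norm $\|f\|_\Phi=\inf\{a>0:\EE[\Phi(f/a)]\le1\}$.
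It dominates a multiple of the $L^1$-norm, and every continuous linear functional on $M^\Phi(\Fcal_T)$ has the form $f\mapsto\EE[gf]$ with $g\in L^1(\Fcal_T)$; see the proofs of Lemma~2.9 and Theorem~2.16 in \citet{arandjelovic26}.

\begin{lemma}\label{lem:fourier}
A real $g\in L^1(\Fcal_T)$ is an annihilator if and only if
\begin{equation}\label{eq:fourier}
\EE\bigl[g\,\ee^{\ii\lambda Y(h)}\bigr]=0,\qquad\lambda\in\re,\ h\in\Gamma_T^S.
\end{equation}
In that case, $\EE[g\varphi]=0$ for all $t\ge0$ and $\varphi\in\NN_t^S(\psi)$.
For $p\in[1,\infty)$, the exponentials in~\eqref{eq:fourier} belong to the $L^p$-closure of the complex span of $\NN_T^S(\psi)$.
\end{lemma}

\begin{proof}
Let $\eta_h$ be the image of $g\,\dd\PP$ under $Y(h)$.
If $g$ is an annihilator, then $\eta_h=0$ for $h\in\Gamma_T^S$, because $\psi$ is discriminatory (\citealp{cybenko89}; \citealp[Proposition~2.15]{arandjelovic26}).
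This gives~\eqref{eq:fourier}.
Conversely, assume~\eqref{eq:fourier} and let $h\in\Gamma_t^S$.
Then $h\ind{(0,T]}\in\Gamma_T^S$, and $Y(h\ind{(T,\infty)})$ is independent of $\Fcal_T$.
Hence $\widehat\eta_h=0$, so $\eta_h=0$.
The last assertion follows from the Hahn--Banach theorem, applied to real and imaginary parts.
\end{proof}

Let $\mathcal P_\lambda$ be the complex span of the functions $x\mapsto\ee^{\ii\lambda sx}$, $s\in S$.
For small $\lambda$, this space imitates the polynomials of degree less than $|S|$.

\begin{lemma}\label{lem:interpolation}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each integer $0\le j<|S|$ there is a compactly supported probability measure $\kappa_j$ on $\re$ such that $d_{j,\lambda}(x)\coloneqq x^j\,\widehat\kappa_j(\lambda x)$ belongs to $\mathcal P_\lambda$ for every $\lambda\ne0$.
\item Let $J<\infty$. If $|S|>J$, then $P\mapsto(P(0),P(x_1),\ldots,P(x_J))$ maps $\mathcal P_\lambda$ onto $\co^{J+1}$ for all $\lambda$ outside a locally finite set. If $|S|>J+1$, the same holds for the map to $\co^{J+2}$ obtained by appending $P'(0)$.
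\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct $s_0,s_1,\ldots\in S$.
By the Hermite--Genocchi formula, the divided difference of a smooth function $f$ at $s_0,\ldots,s_j$ equals $\frac1{j!}\int f^{(j)}\dd\kappa_j$ for a probability measure $\kappa_j$ on the convex hull of these points.
Taking $f(s)=\ee^{\ii\lambda sx}$ proves (a).

The two interpolation problems in (b) are uniquely solvable by polynomials of degree at most $J$ and $J+1$, respectively.
As $\lambda\to0$, the function $d_{j,\lambda}$ and its derivative converge pointwise to $x^j$ and its derivative.
Hence, for small $\lambda\ne0$, the maps are already onto on the span of the first $J+1$, respectively $J+2$, functions $\ee^{\ii\lambda s_jx}$.
The corresponding determinant is an entire function of $\lambda$ that is not identically zero.
\end{proof}

Given a partition of $(0,T]$ into intervals $I_1,\ldots,I_n$, divide each $I_j$ into $r$ intervals $I_{j1},\ldots,I_{jr}$ of equal length.
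For trigonometric polynomials $\mathbf P=(P_1,\ldots,P_n)$ with arbitrary real frequencies, put
\begin{equation}\label{eq:product}
\Pi_r(\mathbf P)\coloneqq\prod_{j=1}^n\prod_{l=1}^rP_j\bigl(Y(I_{jl})\bigr).
\end{equation}
If all $P_j$ lie in the same space $\mathcal P_\lambda$, then expanding the product shows that $\Pi_r(\mathbf P)$ is a linear combination of the exponentials in~\eqref{eq:fourier}.
When $J<\infty$, we associate with the partition the vectors
\begin{equation*}
w\coloneqq\bigl(W(I_j)\bigr)_{j\le n},\qquad\bN\coloneqq\bigl(N^k(I_j)\bigr)_{j\le n,\,k\le J},
\end{equation*}
and use multi-index notation with $0^0=1$.

\begin{lemma}\label{lem:products}
Let $J<\infty$ and $P_j(0)=1$ for all $j$.
Put $u_j=\sigma P_j'(0)$ and $z_{jk}=P_j(x_k)$.
Then $\Pi_r(\mathbf P)\to c\,\ee^{u\cdot w}z^{\bN}$ in probability as $r\to\infty$, for a constant $c\ne0$.
\end{lemma}

\begin{proof}
It suffices to treat one interval $I=I_j$ and $P=P_j$.
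The variables $\delta_l=b|I_{jl}|+\sigma W(I_{jl})$ satisfy $\max_l|\delta_l|\to0$ almost surely and $\sum_l\delta_l^2\to\sigma^2|I|$ in probability.
Taylor's formula for $\log P$ at zero gives
\begin{equation*}
\prod_{l=1}^rP(\delta_l)\to\exp\Bigl(P'(0)\bigl(b|I|+\sigma W(I)\bigr)+\tfrac12\bigl(P''(0)-P'(0)^2\bigr)\sigma^2|I|\Bigr)
\end{equation*}
in probability.
For large $r$, the finitely many jumps in $I$ fall into different subintervals.
A jump of size $x_k$ replaces a factor $P(\delta_l)$, which tends to $1$, by $P(\delta_l+x_k)$, which tends to $P(x_k)$.
\end{proof}

We shall twice use the following formula.
Let $\sigma>0$, let $w$ be the vector of increments of $W$ over finitely many disjoint intervals, and let $\gamma$ be its density.
For a step function $h$, let $\bar h$ be the vector of its mean values over these intervals.
Then $W(h)-\bar h\cdot w$ is independent of $w$.
Hence, for every Lebesgue-integrable $\phi$,
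\begin{equation}\label{eq:gaussian}
\EE\Bigl[\frac{\phi(w)}{\gamma(w)}\,\ee^{\ii\sigma W(h)}\Bigr]=c(h)\,\widehat\phi(\sigma\bar h),
\end{equation}
where $c(h)$ does not depend on $\phi$.

Finally, we recall two classical results.
The first is due to Levinson and Beurling \citep[Chapter~VII]{koosis88}, and the second goes back to \citet{ingham34}.

\begin{theorem}\label{thm:classical}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\mu$ be a finite complex measure on $\re$ with $\int_1^\infty x^{-2}\log|\mu|(\{y:|y|>x\})\,\dd x=-\infty$. If $\widehat\mu$ vanishes on a nonempty open interval, then $\mu=0$.
\item Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty\omega(x)x^{-2}\dd x<\infty$, and let $\varepsilon>0$. There is a continuous integrable $\chi\not\equiv0$ such that $0\le\chi(x)\le\ee^{-\omega(|x|)}$ and $\widehat\chi$ vanishes outside $(-\varepsilon,\varepsilon)$.
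\end{enumerate}
\end{theorem}

To obtain this form of (b), enlarge $\omega$ so that $\omega(x)\ge2\log(1+x)$ and put $a_k=\inf\{x:\omega(x)\ge k\}$.
The integral condition gives $2\ee\sum_{k\ge k_0}1/a_k<\varepsilon$ for large $k_0$.
Then $\chi(x)=\ee^{-k_0}\prod_{k\ge k_0}\bigl(\frac{\sin(\ee x/a_k)}{\ee x/a_k}\bigr)^2$ has the required spectrum, and at least $\omega(|x|)-k_0$ of its factors are at most $\ee^{-2}$.

\section{Quantized approximation of measurable random variables}\label{sec:approximation}
We first construct the obstructions for small alphabets.
We then turn to Orlicz hearts, to infinite alphabets and to convergence in probability.

\subsection{Obstructions for small alphabets}
For an integer $m\ge2$, let $\mathcal R_m$ be the span of all variables $f(Y(h))$, where $f$ is bounded and Borel-measurable, and $h\in\Gamma_t^{S'}$ for some $t\ge0$ and some alphabet with $|S'|\le m$.
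If $|S|\le m$, then $\mathcal R_m$ contains every $\NN_t^S(\psi)$.
Each such $h$ has the following property:
\begin{equation}\label{eq:alternative}
h\text{ takes at most }m\text{ values on }(0,T/2],\quad\text{or}\quad h=0\text{ on }(T/2,\infty).
\end{equation}
In this subsection, $I_0,\ldots,I_m$ is the partition of $(0,T/2]$ into $m+1$ intervals of equal length, $I_*=(T/2,T]$, and $\pi$ runs over the permutations of $\{0,\ldots,m\}$.

\begin{proposition}\label{prop:jump-obstruction}
If $m\le J$, there is an event $A\in\Fcal_T$ such that $\ind A$ is not a limit in probability of elements of $\mathcal R_m$.
\end{proposition}

\begin{proof}
Choose disjoint Borel sets $B_1,\ldots,B_m$ that are bounded away from zero and have positive $\nu$-measure, and let $B$ be their union.
On an extension of the probability space, take $\tau_l$ uniform on $I_l$, $\tau_*$ uniform on $I_*$, $\eta_a$ with law $\nu(\,\cdot\cap B_a)/\nu(B_a)$, and $\eta_*$ with the law of $\eta_1$.
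Let these variables be independent of each other and of $Y$.
For $\epsilon\in\{0,1\}$, define
\begin{equation*}
Y^{\pi,\epsilon}\coloneqq Y+\sum_{a=1}^m\eta_a\ind{[\tau_{\pi(a)},\infty)}+\epsilon\,\eta_*\ind{[\tau_*,\infty)}.
\end{equation*}
The jumps of $Y$ in $(0,T]\times B$ form a finite Poisson process that is independent of the rest of $Y$.
We have added finitely many independent points whose laws are absolutely continuous with respect to its intensity.
The law of $Y^{\pi,\epsilon}$ is therefore absolutely continuous with respect to that of $Y$.
Consequently, the map
\begin{equation*}
F(Y)\mapsto\mathcal DF\coloneqq\sum_\pi\sgn(\pi)\bigl(F(Y^{\pi,1})-F(Y^{\pi,0})\bigr),
\end{equation*}
where $F$ is a measurable path functional, is well defined and continuous for convergence in probability.

Let $F(Y)=f(Y(h))$ with $h$ as in~\eqref{eq:alternative}.
We have
\begin{equation*}
Y^{\pi,\epsilon}(h)=Y(h)+\sum_{a=1}^m\eta_ah(\tau_{\pi(a)})+\epsilon\,\eta_*h(\tau_*).
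\end{equation*}
If $h=0$ on $I_*$, every term of $\mathcal DF$ vanishes.
Otherwise two of the $m+1$ numbers $h(\tau_l)$ coincide.
Composing $\pi$ with the transposition of their indices preserves $Y^{\pi,\epsilon}(h)$ and changes the sign of $\pi$, so again $\mathcal DF=0$.
Thus $\mathcal D$ vanishes on the closure of $\mathcal R_m$.

Let $A$ be the event that the path has exactly $m+1$ jumps in $(0,T]\times B$, namely one in $I_a\times B_a$ for each $a=1,\ldots,m$ and one in $I_*\times B$.
With positive probability, $Y$ has no jump in $(0,T]\times B$.
On this event, $Y^{\pi,\epsilon}$ has the property defining $A$ exactly when $\pi$ is the identity and $\epsilon=1$.
Hence $\mathcal D\ind A\ne0$.
\end{proof}

In $L^1$, the Brownian component can take the place of one jump size, with a derivative replacing the insertion of a jump.

\begin{proposition}\label{prop:brownian-obstruction}
If $\sigma>0$ and $m=J+1$, there is a bounded $\Fcal_T$-measurable $G\ne0$ such that $\EE[G\varphi]=0$ for all $\varphi\in\mathcal R_m$.
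\end{proposition}

\begin{proof}
Let $w=(W(I_l))_{l=0}^m$ have density $\gamma$, and fix a nonzero $\zeta\in C_c^\infty(\re^{m+1})$.
Let $A_\pi$ be the event that $Y$ has exactly $J$ jumps in $(0,T/2]$, namely one of size $x_a$ in $I_{\pi(a)}$ for each $a=1,\ldots,J$.
Put
\begin{equation*}
G_1\coloneqq\sum_\pi\sgn(\pi)\ind{A_\pi}\frac{\partial_{\pi(m)}\zeta(w)}{\gamma(w)},\qquad G\coloneqq G_1\sgn W(I_*).
\end{equation*}
These variables are bounded.
On $A_\pi$, we have $G_1=\sgn(\pi)(\partial_{\pi(m)}-\partial_{\pi(0)})\zeta(w)/\gamma(w)$.
A nonzero function with compact support is not constant in any direction, so $G\ne0$.

Let $h$ be a step function supported in $(0,T/2]$.
Up to a factor that does not depend on $\pi$, the expectation $\EE[\ind{A_\pi}\ee^{\ii(Y-\sigma W)(h)}]$ equals $\prod_{a=1}^J\int_{I_{\pi(a)}}\ee^{\ii x_ah(t)}\dd t$.
Together with~\eqref{eq:gaussian} and $\widehat{\partial_l\zeta}(v)=-\ii v_l\widehat\zeta(v)$, this shows that $\EE[G_1\ee^{\ii Y(h)}]$ is a multiple of the determinant with columns
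\begin{equation*}
\frac1{|I_l|}\int_{I_l}\bigl(1,\ee^{\ii x_1h(t)},\ldots,\ee^{\ii x_Jh(t)},h(t)\bigr)^\top\dd t\in\co^{m+1},\qquad l=0,\ldots,m.
\end{equation*}
If $h$ takes at most $m$ values on $(0,T/2]$, these columns lie in a space of dimension at most $m$, and the determinant vanishes.

Now let $h$ satisfy~\eqref{eq:alternative} and let $\lambda\in\re$.
By independence of increments, $\EE[G\ee^{\ii\lambda Y(h)}]$ is the product of a factor for $(0,T/2]$ and a factor for $(T/2,\infty)$.
In the first case of~\eqref{eq:alternative}, the first factor is zero.
In the second case, the second factor is $\EE[\sgn W(I_*)]=0$.
Hence the image of $G\,\dd\PP$ under $Y(h)$ vanishes.
\end{proof}

\begin{remark}
Let $m\le D$.
By the two propositions and the Hahn--Banach theorem, some bounded $\Fcal_\infty$-measurable $G\ne0$ is orthogonal to $\mathcal R_m$.
For small $\varepsilon>0$, the equivalent probability measure $(1+\varepsilon G)\,\dd\PP$ changes the law of $Y$.
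Yet it preserves the law of every weighted sum in~\eqref{eq:neuron} that uses at most $m$ different weights.
This may be compared with the weak Brownian motions of \citet{follmer00}, where the number of observations is limited instead.
\end{remark}

\subsection{Universal approximation in Orlicz hearts}
For a real-valued Young function, put $\Phi^{-1}(y)=\sup\{u\ge0:\Phi(u)\le y\}$ and
\begin{equation*}
\omega_\Phi(x)\coloneqq\log\Phi^{-1}\bigl(\ee^{x^2}\bigr),\qquad x\ge0.
\end{equation*}
This function is continuous and increasing.
The substitution $u=\ee^{\omega_\Phi(x)}$ turns the integral in~\eqref{eq:test} into $\int^\infty x^{-1}\dd\omega_\Phi(x)$.
By Tonelli's theorem, \eqref{eq:test} is therefore equivalent to
\begin{equation}\label{eq:test-omega}
\int_1^\infty\frac{\omega_\Phi(x)}{x^2}\,\dd x=\infty.
\end{equation}

An annihilator is merely integrable, so we shall test it against uniformly bounded products only.

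\begin{proposition}\label{prop:uniqueness}
Let $J<\infty$ and $|S|>D$, and let $g$ be an annihilator.
Then $g=0$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sigma=0$;
\item $S$ is two-signed;
\item $|\EE[gf]|\le C\|f\|_\Phi$ for all $f\in L^\infty(\Fcal_T)$, where $C<\infty$ and $\Phi$ satisfies~\eqref{eq:test}.
\end{enumerate}
\end{proposition}

\begin{proof}
Passing to a subset, we may assume that $S$ is finite, keeping both signs in case (b).
Fix a partition $I_1,\ldots,I_n$ of $(0,T]$ and a number $\lambda>0$ for which the map in Lemma~\ref{lem:interpolation}(b) is onto.
Here we use the map with $P'(0)$ appended if $\sigma>0$.
For $v\in\re^n$, the function
\begin{equation*}
F(v,z)\coloneqq\EE\bigl[g\,\ee^{\ii v\cdot w}z^{\bN}\bigr]
\end{equation*}
is holomorphic in $z$ on the open unit polydisc of $\co^{nJ}$.

For $\theta\in\co^S$, write $P_\theta(x)=\sum_s\theta_s\ee^{\ii\lambda sx}$.
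Let $\theta^1,\ldots,\theta^n$ be strictly positive probability vectors.
The products~\eqref{eq:product} formed from the $P_{\theta^j}$ are bounded by one.
Lemmas~\ref{lem:fourier} and~\ref{lem:products} and dominated convergence give
\begin{equation}\label{eq:vanishing}
F(v,z)=0\qquad\text{for}\quad v_j=\sigma\lambda\sum_ss\,\theta_s^j,\quad z_{jk}=P_{\theta^j}(x_k).
\end{equation}
By surjectivity, $\ee^{\ii\lambda sx_k}$ is not constant in $s$.
Hence $|z_{jk}|<1$.

We now vary $z$ while keeping $v$ fixed.
Let
\begin{equation*}
K\coloneqq\Bigl\{\eta\in\co^S:\sum_s\eta_s=0,\ \sigma\sum_ss\,\eta_s=0\Bigr\}.
\end{equation*}
The defining equations are real, so $K$ has a basis of real vectors.
They say that $P_\eta(0)=0$ and $\sigma P_\eta'(0)=0$.
By the choice of $\lambda$, the linear map $\eta\mapsto(P_\eta(x_k))_k$ therefore sends $K$ onto $\co^J$.
The function
\begin{equation*}
(\eta^1,\ldots,\eta^n)\mapsto F\bigl(v,(P_{\theta^j+\eta^j}(x_k))_{j,k}\bigr)
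\end{equation*}
is holomorphic near zero in $K^n$.
By~\eqref{eq:vanishing}, it vanishes for small real arguments, and hence for all small arguments.
A linear surjection is open, so $F(v,\cdot)$ vanishes on an open set, and all its Taylor coefficients are zero.
As the $\theta^j$ vary, we obtain, for every multi-index $\bn$,
\begin{equation}\label{eq:box}
\EE\bigl[g\ind{\{\bN=\bn\}}\ee^{\ii v\cdot w}\bigr]=0,\qquad v\in\sigma\lambda\,(\min S,\max S)^n.
\end{equation}

We claim that this equation holds for all $v\in\re^n$.
In case (a), this is clear since $w=0$.
Let $\sigma>0$.
In case (b), the boxes exhaust $\re^n$ as $\lambda\to\infty$.
In case (c), the bound $\PP(|w_j|>x)\le\ee^{-x^2/(2T)}$ and the identity $\|\ind A\|_\Phi=1/\Phi^{-1}(1/\PP(A))$ give
\begin{equation*}
\EE\bigl[|g|\ind{\{|w_j|>x\}}\bigr]\le C\exp\bigl(-\omega_\Phi(x/\sqrt{2T})\bigr).
\end{equation*}
By~\eqref{eq:test-omega}, Theorem~\ref{thm:classical}(a) applies to the image under $w_j$ of $g\ind{\{\bN=\bn\}}\exp(\ii\sum_{l\ne j}v_lw_l)\,\dd\PP$, for any fixed real $v_l$.
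Applying it for $j=1,\ldots,n$ in turn removes the restriction on each coordinate in~\eqref{eq:box}.
This proves the claim.

It follows that $\EE[g\mid w,\bN]=0$.
The increments $Y(I_j)$ are functions of $(w,\bN)$, so martingale convergence along the dyadic partitions yields $g=0$.
\end{proof}

\begin{proposition}\label{prop:one-sign}
Suppose that $\sigma>0$, that $S$ is not two-signed, and that \eqref{eq:test} fails.
Then there is an annihilator $G\ne0$ such that $f\mapsto\EE[Gf]$ is continuous on $M^\Phi(\Fcal_T)$.
\end{proposition}

\begin{proof}
Let $w=(W_{T/2},W_T-W_{T/2})$ have density $\gamma$.
Choose $a>0$ such that $1/\gamma\le\exp(a^2(1+|k|)^2)$ on each square $Q_k=k+[0,1)^2$, $k\in\mathbb Z^2$.
Since~\eqref{eq:test-omega} fails, Theorem~\ref{thm:classical}(b) applies with $\varepsilon=1$ to
\begin{equation*}
\omega(x)\coloneqq\omega_\Phi\bigl(a(3+2x)\bigr)^++3\log(1+x).
\end{equation*}
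With the resulting $\chi$, put $\phi(y)=\chi(y_1)\chi(y_2)\cos(y_1-y_2)$ and $G=\phi(w)/\gamma(w)$.
Then $G$ is integrable and nonzero, and
\begin{equation*}
2\widehat\phi(v)=\widehat\chi(v_1+1)\widehat\chi(v_2-1)+\widehat\chi(v_1-1)\widehat\chi(v_2+1)
\end{equation*}
vanishes whenever $v_1v_2\ge0$.
For $h\in\Gamma_T^S$ and $\lambda\in\re$, the function $\lambda h$ does not change sign.
By~\eqref{eq:gaussian} and the independence of $W$ and $Y-\sigma W$, the variable $G$ satisfies~\eqref{eq:fourier}.

Let $\EE[\Phi(f)]\le1$ and write $\EE[|f|\mid w]=f_0(w)$.
Two applications of Jensen's inequality give
\begin{equation*}
\Phi\Bigl(\int_{Q_k}f_0(y)\,\dd y\Bigr)\le\int_{Q_k}\Phi(f_0(y))\,\dd y\le\exp\bigl(a^2(1+|k|)^2\bigr).
\end{equation*}
Thus $\int_{Q_k}f_0\le\exp(\omega_\Phi(a(1+|k|)))$.
For $y\in Q_k$ and $x=\max(|y_1|,|y_2|)$, we have $|\phi(y)|\le\ee^{-\omega(x)}$ and $1+|k|\le3+2x$.
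Therefore
\begin{equation*}
\EE[|Gf|]=\int|\phi(y)|f_0(y)\,\dd y\le27\sum_{k\in\mathbb Z^2}(1+|k|)^{-3}<\infty,
\end{equation*}
which proves continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)} and \textup{(c)}]
Let $|S|\le D$, so that $S$ is finite.
Then there is a nonzero bounded annihilator.
For $|S|\le J$, this follows from Proposition~\ref{prop:jump-obstruction} and the Hahn--Banach theorem in $L^1(\Fcal_T)$, and otherwise from Proposition~\ref{prop:brownian-obstruction}.
Hence density fails in every Orlicz heart.
If $|S|>D$, then $J<\infty$, and Propositions~\ref{prop:uniqueness} and~\ref{prop:one-sign} give (c) by the Hahn--Banach theorem.
Part (b) is the case $\Phi(u)=|u|^p$, which satisfies~\eqref{eq:test}.
\end{proof}

\subsection{Infinite alphabets}
When $|S|$ and $J$ are both infinite, counting no longer decides density in $L^p$.
Put $\rho(\dd x)\coloneqq\sigma^2\delta_0(\dd x)+x^2\nu(\dd x)$.
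Call $S$ \emph{projectively dense} if $\{\lambda s:\lambda\in\re,\ s\in S^n\}$ is dense in $\re^n$ for every $n$.

\begin{theorem}\label{thm:infinite}
Let $S$ be infinite and $p\in[1,\infty)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\rho$ has finite moments and satisfies Carleman's condition $\sum_{k\ge1}(\int x^{2k}\dd\rho)^{-1/(2k)}=\infty$, then $\NN_T^S(\psi)$ is dense in $L^p(\Fcal_T)$.
\item Suppose that $\nu(\dd x)\ge\ee^{-\omega(|x|)}\dd x$ for a function $\omega$ as in Theorem~\ref{thm:classical}\textup{(b)}. Then $\NN_T^S(\psi)$ is dense in $L^p(\Fcal_T)$ if and only if $S$ is projectively dense.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), fix a partition $I_1,\ldots,I_n$ of $(0,T]$ and an even integer $q>\max(p,2)$.
For a trigonometric polynomial $f$, the L\'evy--Khintchine formula gives $\EE[f(Y_t)]=f(0)+t\mathcal Af+O(t^2)$, where $\mathcal Af$ is the generator of $Y$ applied to $f$ and evaluated at zero.
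If $f(0)=f'(0)=0$, then $\mathcal Af=\int f(x)x^{-2}\rho(\dd x)$.
Here and below, quotients are extended continuously to $x=0$.

For a trigonometric polynomial with $P(0)=1$, write $\widetilde P(x)=(P(x)-1)/x$.
For an $n$-tuple $\mathbf P$ of such polynomials, $R_r(\mathbf P)\coloneqq\Pi_r(\mathbf P)/\EE[\Pi_r(\mathbf P)]$ is defined for large $r$.
We have $\mathcal A(P\overline Q)-\mathcal AP-\mathcal A\overline Q=\mathcal A((P-1)(\overline Q-1))$, so independence of increments yields
\begin{equation}\label{eq:covariance}
\lim_{r\to\infty}\EE\bigl[R_r(\mathbf P)\overline{R_r(\mathbf Q)}\bigr]=\exp\Bigl(\sum_j|I_j|\int\widetilde P_j\,\overline{\widetilde Q_j}\,\dd\rho\Bigr).
\end{equation}
Similarly, $\EE[|R_r(\mathbf P)|^q]\to\exp(\sum_j|I_j|\mathcal Af_j)$ with $f_j=|P_j|^q-1-q\operatorname{Re}(P_j-1)$.
Since $0\le f_j\le C_q(|P_j-1|^2+|P_j-1|^q)$,
\begin{equation}\label{eq:moment}
\lim_{r\to\infty}\EE\bigl[|R_r(\mathbf P)|^q\bigr]\le\exp\Bigl(C_q\sum_j|I_j|\int\bigl(|\widetilde P_j|^2+|\widetilde P_j|^q|x|^{q-2}\bigr)\dd\rho\Bigr).
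\end{equation}

Fix $\xi\in\re^n$ and let $Q_j(x)=\ee^{\ii\xi_jx}$.
Then $Z\coloneqq R_r(\mathbf Q)$ does not depend on $r$ and is a nonzero multiple of $\exp(\ii\sum_j\xi_jY(I_j))$.
Under Carleman's condition, algebraic polynomials are dense in $L^{2q}(\rho)$ \citep[Theorem~2.3]{dejeu03}.
Given an algebraic polynomial $\sum_{l\ge1}c_lx^{l-1}$, the function $P=d_{0,\lambda}+\sum_{l\ge1}c_ld_{l,\lambda}$ belongs to $\mathcal P_\lambda$ and satisfies $P(0)=1$.
By dominated convergence, $\widetilde P\to\sum_{l\ge1}c_lx^{l-1}$ in $L^{2q}(\rho)$ as $\lambda\to0$.
Hence there are $\lambda_k\to0$ and $\mathbf P^k\in(\mathcal P_{\lambda_k})^n$ such that $P^k_j(0)=1$ and $\widetilde P_j^k\to\widetilde Q_j$ in $L^{2q}(\rho)$ for all $j$.

By the Cauchy--Schwarz inequality, the right-hand side of~\eqref{eq:moment} is bounded along this sequence.
Choosing $r_k$ large enough and using~\eqref{eq:covariance}, we find that $R_{r_k}(\mathbf P^k)$ is bounded in $L^q$ and converges to $Z$ in $L^2$.
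It therefore converges in $L^p$.
By Lemma~\ref{lem:fourier}, $Z$ lies in the $L^p$-closure of the complex span of $\NN_T^S(\psi)$.
Such variables $Z$ span a dense subspace, and (a) follows by taking real parts.

For (b), suppose first that $S$ is projectively dense, and let $g$ be an annihilator.
For each partition, the continuous function $\xi\mapsto\EE[g\exp(\ii\sum_j\xi_jY(I_j))]$ vanishes on a dense set.
Hence $g=0$, and density follows.

Otherwise there are $n$, $u\in\re^n$ and $0<\varepsilon<\min_j|u_j|$ such that no point $\lambda s$ with $s\in S^n$ lies in $\prod_j(u_j-\varepsilon,u_j+\varepsilon)$.
Enlarge $\omega$ so that $\nu_0(\dd x)=\ee^{-\omega(|x|)}\dd x$ is finite, and take $\chi$ from Theorem~\ref{thm:classical}(b).
Density depends only on the law of $Y$.
We may thus assume that $Y=Y'+Y''$ with independent L\'evy processes, where $Y''$ is compound Poisson with L\'evy measure $\nu_0$.
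Fix a partition $I_1,\ldots,I_n$ of $(0,T]$, put $\eta_j=Y''(I_j)$, and let $A$ be the event that $Y''$ jumps exactly once in each $I_j$.
The variable
\begin{equation*}
G\coloneqq\EE\Bigl[\ind A\prod_{j=1}^n\ee^{\omega(|\eta_j|)}\chi(\eta_j)\ee^{-\ii u_j\eta_j}\Bigm|\Fcal_T\Bigr]
\end{equation*}
is bounded by one.
For every step function $h$ supported in $(0,T]$,
\begin{equation*}
\EE\bigl[G\ee^{\ii Y(h)}\bigr]=\EE\bigl[\ee^{\ii Y'(h)}\bigr]\,\ee^{-T\nu_0(\re)}\prod_{j=1}^n\int_{I_j}\widehat\chi\bigl(h(t)-u_j\bigr)\dd t.
\end{equation*}
This is nonzero for $h=\sum_ju_j\ind{I_j}$, so $G\ne0$.
It is zero if $h$ is a multiple of an element of $\Gamma_T^S$, because $h$ then avoids $(u_j-\varepsilon,u_j+\varepsilon)$ on $I_j$ for at least one $j$.
The real and imaginary parts of $G$ are therefore bounded annihilators, and one of them is nonzero.
\end{proof}

\begin{example}
Part (a) applies if $\EE[\ee^{\varepsilon|Y_1|}]<\infty$ for some $\varepsilon>0$.
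For variance gamma processes and Merton jump diffusions, an alphabet thus gives density in $L^p$ if and only if it is infinite.
Part (b) applies to symmetric $\alpha$-stable processes with $\alpha<2$.
For these, $\mathbb Z$ gives density, whereas $[0,\infty)$ and $\{0\}\cup\{\pm2^k:k\in\mathbb Z\}$ do not.
For $\nu(\dd x)=\ee^{-|x|^a}\dd x$, part (a) covers $a\ge1$ and part (b) covers $0<a<1$.
\end{example}

\subsection{Approximation in probability}
The obstruction in Proposition~\ref{prop:brownian-obstruction} involves a derivative, and convergence in probability does not control derivatives.
As a result, one weight can be saved.

\begin{proposition}\label{prop:critical}
If $\sigma>0$ and $|S|=J+1<\infty$, then $\NN_T^S(\psi)$ is dense in $L^0(\Fcal_T)$.
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the closure in probability of the complex span of $\NN_T^S(\psi)$.
Choose $\lambda\ne0$ such that the first map in Lemma~\ref{lem:interpolation}(b) is onto, and hence bijective.
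There are $\alpha_0,\ldots,\alpha_J\in\co$ with
\begin{equation*}
\sigma P'(0)=\alpha_0P(0)+\sum_{k=1}^J\alpha_kP(x_k),\qquad P\in\mathcal P_\lambda.
\end{equation*}
Testing with two different exponentials shows that $\alpha_1,\ldots,\alpha_J$ are not all zero.
Assume that $\alpha_1\ne0$.

Fix a partition $I_1,\ldots,I_n$ of $(0,T]$, and put $y(a)=(\alpha_ka_j)_{j\le n,\,1\le k\le J}\in\co^{nJ}$ for $a\in\re^n$.
The values $z_{jk}=P_j(x_k)$ can be chosen freely subject to $P_j(0)=1$.
By Lemmas~\ref{lem:fourier} and~\ref{lem:products}, the space $\mathcal V$ therefore contains
\begin{equation*}
\ee^{\alpha_0W_T}z^{\bN}\ee^{z\cdot y(w)},\qquad z\in\co^{nJ}.
\end{equation*}
Since $\mathcal V$ is closed under pointwise limits, it also contains all derivatives of this expression at $z=0$.
The derivative of order $\bn$ is the case $B(y)=y^{\bn}$ of
\begin{equation}\label{eq:jets}
\ee^{\alpha_0W_T}(\partial^{\bN}B)(y(w))\in\mathcal V.
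\end{equation}
By linearity, \eqref{eq:jets} holds for every polynomial $B$ on $\co^{nJ}$.

Let $C\subset\re^n$ be a cube with center $a$.
There are polynomials $Q_r$ on $\re^n$ such that, at every point outside $\partial C$, $Q_r\to\ind C$ and each derivative of $Q_r$ of positive order tends to zero.
To obtain them, take smooth functions that equal $\ind C$ at distance at least $1/r$ from $\partial C$, and approximate these within $1/r$ in $C^r([-r,r]^n)$.
Apply~\eqref{eq:jets} to
\begin{equation*}
B(y)=Q_r(y_{11}/\alpha_1,\ldots,y_{n1}/\alpha_1)\,\frac{(y-y(a))^{\bn}}{\bn!}.
\end{equation*}
At $y=y(w)$, the argument of $Q_r$ is $w$, and $w\notin\partial C$ almost surely.
Using Leibniz's rule and letting $r\to\infty$, we obtain
\begin{equation*}
\ee^{\alpha_0W_T}\ind C(w)\ind{\{\bN\le\bn\}}\frac{(y(w)-y(a))^{\bn-\bN}}{(\bn-\bN)!}\in\mathcal V.
\end{equation*}
Given $f\in C_c(\re^n)$, multiply this variable by $f(a)\exp(-\alpha_0\sum_ja_j)$ and sum over the cubes of a grid.
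As the mesh tends to zero, these finite sums converge almost surely to $f(w)\ind{\{\bN=\bn\}}$.
Thus $\mathcal V$ contains every $\sigma(w,\bN)$-measurable random variable.
Refining the partition and taking real parts completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
For finite $S$, necessity is Proposition~\ref{prop:jump-obstruction}.
Sufficiency follows from Theorem~\ref{thm:main}(b) if $|S|>D$, and from Proposition~\ref{prop:critical} if $J<|S|\le D$.

Let $S$ be infinite, let $F$ be a bounded measurable functional of the path on $[0,T]$, and let $\varepsilon>0$.
Remove from $Y$ all jumps larger than $R$ in absolute value, and call the result $Y^R$.
For large $R$, the two processes agree on $[0,T]$ with probability at least $1-\varepsilon$.
Theorem~\ref{thm:infinite}(a) applies to $Y^R$ and gives a network $\varphi$ with $\PP(|\varphi(Y^R)-F(Y^R)|>\varepsilon)<\varepsilon$.
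The same network satisfies $\PP(|\varphi(Y)-F(Y)|>\varepsilon)<2\varepsilon$.
\end{proof}

\begin{remark}\label{rem:no-scale}
Theorem~\ref{thm:main}(a),(b) and Theorem~\ref{thm:infinite}(a) remain true if $\lambda=1$ is imposed in~\eqref{eq:neuron}.
Let $\Lambda=-\Lambda$ be the support of the distribution $\widehat\psi$.
If $f\in L^1(\re)$ and $f*\psi=0$, then $\widehat f=0$ on $\Lambda$ \citep[Theorem~9.3]{rudin91}.
Convolution with a Gaussian extends this to finite measures.
Hence, for the smaller class, annihilators still satisfy~\eqref{eq:fourier} for $\lambda\in\Lambda$, and the corresponding exponentials still lie in the $L^p$-closure.

Moreover, $\Lambda\setminus\{0\}$ accumulates at zero.
Otherwise there would be a Schwartz function $k$ with $\int k=1$ such that $k*\psi$ has spectrum in $\{0\}$.
Then $k*\psi$ would be a bounded polynomial with limits $0$ and $1$, which is impossible.
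The density proofs in question use only one $\lambda$ outside a locally finite set, or a sequence $\lambda_k\to0$.
These can be chosen in $\Lambda$.
\end{remark}

\section{Quantized strategies and stochastic integration}\label{sec:integration}
Each regime of Theorem~\ref{thm:main} has a counterpart for trading strategies.

\begin{definition}
Let $\mathcal E^S(\psi)$ consist of the processes $V=\varphi_0\ind{\{0\}}+\sum_{i=1}^n\varphi_i\ind{(t_i,t_{i+1}]}$, where $0=t_0=t_1<\cdots<t_{n+1}<\infty$ are deterministic and $\varphi_i\in\NN_{t_i}^S(\psi)$.
\end{definition}

This is a vector space, and $V_t\in\NN_t^S(\psi)$ for all $t$.
For $S=\re$, it is the class $\mathcal E(\psi)$ of elementary algorithmic strategies of \citet{arandjelovic26}.
We write $V\cdot X$ for the stochastic integral.

\begin{theorem}\label{thm:integrals}
The following conditions are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
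\item $S$ is infinite or $|S|>J$.
\item For every $\FF$-semimartingale $X$ and every predictable $X$-integrable process $V$, there are $V^n\in\mathcal E^S(\psi)$ such that $V^n\cdot X\to V\cdot X$ in the semimartingale topology.
\end{enumerate}
\end{theorem}

\begin{proof}
For $S=\re$, statement (b) is Theorem~4.5 of \citet{arandjelovic26}.
Under (a), Theorem~\ref{thm:main}(a) allows us to approximate the finitely many coefficients of any element of $\mathcal E(\psi)$ in probability.
The resulting elements of $\mathcal E^S(\psi)$ converge uniformly in probability, so their integrals converge in the semimartingale topology.
This topology is metrizable, and (b) follows.

If (a) fails, take $A$ from Proposition~\ref{prop:jump-obstruction} with $m=|S|$.
Let $X_t=t$ and $V=\ind A\ind{(T,T+1]}$.
Then $(V\cdot X)_{T+1}=\ind A$, whereas $(U\cdot X)_{T+1}\in\mathcal R_m$ for all $U\in\mathcal E^S(\psi)$.
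\end{proof}

For the remaining applications, approximation errors are weighted by price increments.
The relevant condition is
\begin{equation}\label{eq:strong}
|S|>D,\qquad\text{and }S\text{ is two-signed if }\sigma>0.
\end{equation}

\begin{lemma}\label{lem:weighted}
Suppose that $|S|$ and $J$ are not both infinite.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Assume~\eqref{eq:strong}. Let $p\in[1,\infty)$, $t\ge0$, $\xi\in L^\infty(\Fcal_t)$ and $\Delta\in L^p(\PP)$. Then there are $\varphi_n\in\NN_t^S(\psi)$ with $\varphi_n\Delta\to\xi\Delta$ in $L^p(\PP)$.
\item If~\eqref{eq:strong} fails, there is a nonzero $G\in L^1(\Fcal_{1/2})$ with $\EE[GV_t]=0$ for all $V\in\mathcal E^S(\psi)$ and $t\ge0$. If $|S|\le D$, then $G$ can be chosen bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the case $t=0$ is trivial, so let $T=t>0$.
Let $\mu$ be the restriction of $|\Delta|^p\dd\PP$ to $\Fcal_t$.
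If $k$ in the dual of $L^p(\mu)$ vanishes on $\NN_t^S(\psi)$, then $k\,\EE[|\Delta|^p\mid\Fcal_t]$ is an annihilator.
It is zero by Proposition~\ref{prop:uniqueness}(a),(b), so $k=0$ $\mu$-almost everywhere.
Thus $\NN_t^S(\psi)$ is dense in $L^p(\mu)$.

For (b), take $T=1/2$.
If $|S|\le D$, a bounded annihilator was found in the proof of Theorem~\ref{thm:main}(c).
Otherwise apply Proposition~\ref{prop:one-sign} with $\Phi(u)=\ee^{|u|}-1$.
Lemma~\ref{lem:fourier} extends the orthogonality to all times.
\end{proof}

\subsection{Mean-variance hedging}
Let $\mathcal H_{\mathrm{sm}}^2$ be the space of special semimartingales with canonical decomposition $X=M+A$, where $M_0=A_0=0$ and $\EE[[M]_\infty+(\int_0^\infty|\dd A|)^2]<\infty$.
Let $L^2(X)$ consist of the predictable $V$ with $V\cdot X\in\mathcal H_{\mathrm{sm}}^2$.
For a claim $H\in L^2(\Fcal_\infty)$, we ask whether
\begin{equation}\label{eq:hedging}
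\inf_{c\in\re,\,V\in\mathcal E^S(\psi)}\EE\bigl[(H-c-(V\cdot X)_\infty)^2\bigr]=\inf_{c\in\re,\,V\in L^2(X)}\EE\bigl[(H-c-(V\cdot X)_\infty)^2\bigr].
\end{equation}
For $S=\re$, this always holds \citep[Theorem~4.8]{arandjelovic26}.

\begin{theorem}\label{thm:hedging}
Suppose that $|S|$ and $J$ are not both infinite.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $Y$ be a martingale with $\EE[Y_1^2]<\infty$, and let $X_t=Y_{t\wedge1}$. Then~\eqref{eq:hedging} holds for all $H$ if and only if $|S|>D$.
\item Equation~\eqref{eq:hedging} holds for all $X\in\mathcal H_{\mathrm{sm}}^2$ and all $H$ if and only if~\eqref{eq:strong} holds.
\end{enumerate}
Whenever the respective condition fails, there is a counterexample in which $X$ is a martingale, the right-hand side of~\eqref{eq:hedging} is zero, and the left-hand side is $\EE[H^2]>0$.
\end{theorem}

\begin{proof}
Since~\eqref{eq:hedging} holds for $S=\re$, sufficiency follows once every gain $\xi(X_t-X_s)$ with $s<t$ and $\xi\in L^\infty(\Fcal_s)$ is an $L^2$-limit of gains $\varphi(X_t-X_s)$ with $\varphi\in\NN_s^S(\psi)$.
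In (b), this is Lemma~\ref{lem:weighted}(a).
In (a), it follows from Theorem~\ref{thm:main}(b), because $X_t-X_s$ is independent of $\Fcal_s$.

For necessity, take $G$ from Lemma~\ref{lem:weighted}(b).
In (a), $G$ is bounded, and we put $L=Y$ and $H=G(Y_1-Y_{1/2})$.
In (b), let $L=W$ if $\sigma>0$, and otherwise let $L$ be the compensated counting process of the jumps of $Y$ in a set of finite positive $\nu$-measure.
Put $X_t=|G|^{1/2}(L_{t\wedge1}-L_{t\wedge1/2})$ and $H=\sgn(G)X_1$.
In both cases, $H$ is a nonzero centered terminal gain of a bounded predictable strategy.
For $V\in\mathcal E^S(\psi)$, the It\^o isometry gives
\begin{equation*}
\EE\bigl[H(V\cdot X)_\infty\bigr]=\EE[L_1^2]\int_{1/2}^1\EE[GV_t]\,\dd t=0.
\end{equation*}
The left-hand infimum in~\eqref{eq:hedging} is therefore attained at $c=0$ and $V=0$.
\end{proof}

\subsection{No free lunch for quantized strategies}
Fix $p\in[1,\infty)$ with conjugate exponent $q$.
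Call $X=(X_t)_{t\in[0,1]}$ an $L^p$-price process if it is real-valued, adapted and c\`adl\`ag, with $X_t\in L^p(\PP)$ for all $t$.
Let $\mathcal K^S(X)$ be the space of elementary gains $\int_{(0,1]}V\,\dd X$ with $V\in\mathcal E^S(\psi)$.
We say that $X$ admits \emph{no $S$-free lunch} if
\begin{equation*}
\overline{\mathcal K^S(X)-L^\infty_+(\Fcal_1)}^{\,L^p(\PP)}\cap L^p_+(\PP)=\{0\}.
\end{equation*}
Building on \citet{stricker90}, \citet[Theorem~4.9]{arandjelovic26} show that for $S=\re$ this holds if and only if $X$ is a martingale under an equivalent probability measure with density in $L^q(\PP)$.

\begin{theorem}\label{thm:free-lunch}
Suppose that $|S|$ and $J$ are not both infinite.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If~\eqref{eq:strong} holds, an $L^p$-price process admits no $S$-free lunch if and only if it has an equivalent martingale measure with density in $L^q(\PP)$.
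\item If~\eqref{eq:strong} fails, there is a continuous $L^p$-price process that admits no $S$-free lunch, although a bounded buy-and-hold strategy yields a nondecreasing, nonzero gain process. In particular, it has no equivalent martingale measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Under~\eqref{eq:strong}, Lemma~\ref{lem:weighted}(a) shows that $\mathcal K^S(X)$ and $\mathcal K^{\re}(X)$ have the same closure in $L^p(\PP)$.
This reduces (a) to the case $S=\re$.

For (b), take $G$ from Lemma~\ref{lem:weighted}(b).
Put $Z=1+|G|^{1/q}$ if $q<\infty$ and $Z=1$ otherwise, and define
\begin{equation*}
X_t\coloneqq\frac GZ\,\bigl(t-\tfrac12\bigr)^+,\qquad t\in[0,1].
\end{equation*}
Then $Z\in L^q(\PP)$, and $X$ is an $L^p$-price process because $|G|/Z\le|G|^{1/p}$.
The gain $K$ of any $V\in\mathcal E^S(\psi)$ satisfies $\EE[ZK]=\int_{1/2}^1\EE[GV_t]\,\dd t=0$.
Hence $\EE[Zf]\le0$ for every $f$ in the closure of $\mathcal K^S(X)-L^\infty_+(\Fcal_1)$.
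Since $Z\ge1$, there is no $S$-free lunch.
On the other hand, the strategy $\sgn(G)\ind{(1/2,1]}$ has the gain process $|X|$.
\end{proof}

\begin{example}
Let $Y$ be a Brownian motion.
The alphabet $\{-1,1\}$ satisfies~\eqref{eq:strong}, so all positive results of this section hold for it.
The alphabet $\{0,1\}$ approximates every stochastic integral and preserves the minimal hedging error when $Y$ itself is traded on $[0,1]$.
However, neither $\{0,1\}$ nor the whole half-line $[0,\infty)$ detects every arbitrage in the Brownian filtration.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For shallow networks of the increments of a real-valued L\'evy process, frequent sampling can replace numerical precision only to an extent fixed by the driver.
A finite alphabet approximates all stochastic integrals exactly when it has more elements than there are jump sizes.
It gives density in $L^p$ exactly when its size exceeds the multiplicity of the filtration.
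With a Brownian component, hedging and the detection of arbitrage for arbitrary price processes also require weights of both signs.

When both the alphabet and the set of jump sizes are infinite, we have settled density in $L^p$ only under the hypotheses of Theorem~\ref{thm:infinite}.
One-sided stable processes, for instance, satisfy neither.
We have also not treated vector-valued drivers, where the geometry of the alphabet enters, nor estimated how many observations are needed for a given accuracy.

\end{document}
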